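# One-bit Compressed Sensing with the k-Support Norm: A Short Recovery Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

One-bit compressed sensing (1-bit CS) asks for a sparse signal to be estimated from noisy signs of linear measurements. Chen & Banerjee (2015) bounded the error of the $k$-support norm estimator for every choice of $k$, whether or not it matches the true sparsity. In this paper, we give a short self-contained proof of their theorem. The deterministic part is a triangle inequality, and the probabilistic part is a Chernoff bound based on a one-line estimate, in which the labels drop out because $\cosh$ is even. The argument gives explicit constants and shows that two of the five terms in the original bound can be deleted. It also proves the companion theorem for sub-Gaussian measurements.

## 1 Introduction

In 1-bit CS (Boufounos & Baraniuk, 2008), each linear measurement of a signal is recorded as a single bit. A basic estimator correlates the $n$ bits with the measurement vectors, keeps the $k$ entries of largest magnitude, and normalizes. Chen & Banerjee (2015) derived it from the $k$-support norm (Argyriou et al., 2012). Their main result, Theorem 3, bounds its distance to a $k_0$-sparse unit signal $\mathbf x^*\in\mathbb R^p$ under Gaussian measurements, with no relation assumed between $k$ and $k_0$. Their Theorem 5 is the sub-Gaussian version.

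Earlier analyses of this estimator fall into three groups. Chen & Banerjee (2015) split the error into a sampling error, a scale error and the norm $r$ of the unrecovered part of the signal. They bound the first by an $\ell_\infty$ estimate quoted from Zhang et al. (2014). Most of their proof goes into the second, which they handle by a further concentration argument, using sub-exponential norms of squared coordinates.

Jacques et al. (2013) and Plan et al. (2017) view thresholding as a projection onto a set containing the signal, which requires $k\ge k_0$. In this approach, normalization costs a factor of two (Plan et al., 2017, Remark 2.4). Applied to a misspecified model, that step gives $2r$ where the theorem needs $r+r^2$. Recent guarantees for iterative thresholding likewise carry a constant factor on the model error (Chen & Maleki, 2026).

The shortest earlier analysis we know is that of Shen (2020), who obtains the rate $O(\sqrt{k\log p/n})$ for $k\ge k_0$. It compares objective values at the estimate and at $\mathbf x^*$, applies Hölder's inequality and an $\ell_1$–$\ell_2$ comparison, and then invokes a Hoeffding inequality for sub-Gaussian variables. The comparison needs $\mathbf x^*$ to be feasible, so $k<k_0$ is treated separately, through the normalized top-$k$ part of $\mathbf x^*$.

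In this paper, we prove the full theorem by one argument for all $k$. We keep the decomposition of Chen & Banerjee and make two changes. First, the scale error is bounded *deterministically* by the other two errors. This removes the second concentration argument, and uses neither optimality of the estimate nor feasibility of the signal. Second, the $\ell_\infty$ estimate is read off directly from the Gaussian moment generating function, without sub-Gaussian norms, a centering lemma or a quoted concentration theorem. The individual tools are classical, and the improved rate was already known for $k\ge k_0$. Our contribution is the short route to the whole statement.

Section 2 sets up the estimator and proves the deterministic bound. Sections 3 and 4 treat Gaussian and sub-Gaussian measurements, and Section 5 concludes.

## 2 1-bit CS and the k-Support Norm Estimator

Let $\mathbf x^*\in\mathbb R^p$ be a unit vector with $k_0$ nonzero entries. We observe $n$ independent copies $(\mathbf u_j,y_j)$ of a pair $(\mathbf u,y)\in\mathbb R^p\times\{-1,+1\}$. The label is generated from $\langle\mathbf u,\mathbf x^*\rangle$, so that

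$$\mathbf E[y\mid\mathbf u]=\theta(\langle\mathbf u,\mathbf x^*\rangle)$$

for an unknown $\theta:\mathbb R\to[-1,1]$. We write

$$\hat{\mathbf z}=\mathbf U^T\mathbf y=\sum_{j=1}^n y_j\mathbf u_j,\qquad \mathbf w=\mathbf E[y\mathbf u].$$

For an index set $S$, the vector $\mathbf v_S$ equals $\mathbf v$ on $S$ and is zero elsewhere.

Fix $1\le k\le p$, and let $I$ index the $k$ largest entries of $|\hat{\mathbf z}|$, with ties broken arbitrarily. The estimator is

$$\hat{\mathbf x}=\hat{\mathbf z}_I/\|\hat{\mathbf z}_I\|_2. \tag{1}$$

If $\hat{\mathbf z}=\mathbf 0$, take any $k$-sparse unit vector.

This closed form (Bahmani et al., 2013; Chen & Banerjee, 2015) maximizes $\langle\mathbf x,\hat{\mathbf z}\rangle$ over the unit ball of the $k$-support norm, which is the convex hull of the $k$-sparse vectors with $\|\mathbf x\|_2\le1$. Indeed, such a vector with support $T$ satisfies $\langle\mathbf x,\hat{\mathbf z}\rangle\le\|\hat{\mathbf z}_T\|_2\le\|\hat{\mathbf z}_I\|_2=\langle\hat{\mathbf x},\hat{\mathbf z}\rangle$. The analysis below does not use this optimality.

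**Lemma 1** *Let $S=\operatorname{supp}(\hat{\mathbf x})$, let $\mathbf z$ be a positive multiple of $\hat{\mathbf z}$, and let $\mathbf x$ be any unit vector. Put $\delta=\|\mathbf z_S-\mathbf x_S\|_2$ and $r=\|\mathbf x_{S^c}\|_2$. Then*

$$\|\hat{\mathbf x}-\mathbf x\|_2\le 2\delta+r^2+r .$$

*Proof:* Since $\mathbf z_S=\|\mathbf z_S\|_2\,\hat{\mathbf x}$ and $\|\mathbf x_S\|_2\le1$,

$$\|\hat{\mathbf x}-\mathbf z_S\|_2=\big|1-\|\mathbf z_S\|_2\big|\le 1-\|\mathbf x_S\|_2+\delta\le 1-\|\mathbf x_S\|_2^2+\delta=r^2+\delta. \tag{2}$$

Now add $\|\mathbf z_S-\mathbf x_S\|_2=\delta$ and $\|\mathbf x_S-\mathbf x\|_2=r$. ■

**Remark** The three distances are those of Chen & Banerjee (2015, eq. (7)), and (2) replaces their entire analysis of the scale error. The reverse triangle inequality is a standard way to handle normalization; see, e.g., Mazumdar & Mukherjee (2026, Lemma 2.4). What matters here is to compare $\mathbf z_S$ with $\mathbf x_S$ rather than with $\mathbf x$. The truncation $\mathbf x_S$ is at distance $r$ from $\mathbf x$, but within $r^2$ of the unit sphere.

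## 3 Recovery Analysis: Gaussian Measurements

The only probabilistic estimate we need is the following. Its hypothesis holds with equality, and $\sigma=1$, for standard Gaussian entries.

**Lemma 2** *Suppose that, for some $\sigma>0$, each coordinate $u_i$ of $\mathbf u$ satisfies $\mathbf E\cosh(su_i)\le e^{\sigma^2s^2/2}$ for all real $s$. Then for $t>0$, with probability at least $1-2e^{-t}$,*

$$\Big\|\frac{\hat{\mathbf z}}{n}-\mathbf w\Big\|_\infty\le\epsilon\triangleq 2\sigma\sqrt{\frac{t+\log p}{n}} .$$

*Proof:* Let $X=yu_i$, so that $\mathbf EX=w_i$. For every real $s$,

$$\mathbf Ee^{s(X-w_i)}\le\mathbf Ee^{sX}\;\mathbf Ee^{-sX}\le\big(\mathbf E\cosh(sX)\big)^2=\big(\mathbf E\cosh(su_i)\big)^2\le e^{\sigma^2s^2}. \tag{3}$$

The first step is Jensen's inequality $e^{-sw_i}\le\mathbf Ee^{-sX}$. The second is $ab\le(\frac{a+b}2)^2$. The equality holds because $y=\pm1$ and $\cosh$ is even.

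As $\hat z_i$ is a sum of $n$ independent copies of $X$, Markov's inequality with $s=\epsilon/(2\sigma^2)$ gives, for either sign,

$$\mathbb P\big\{\pm(\hat z_i/n-w_i)>\epsilon\big\}\le e^{n\sigma^2s^2-ns\epsilon}=e^{-n\epsilon^2/(4\sigma^2)}=e^{-t}/p .$$

Sum over the $p$ coordinates and the two signs. ■

**Remark** The first step of (3) is the classical symmetrization by an independent copy. The fact that $|yu_i|=|u_i|$ also underlies the earlier proofs, where it enters through the sub-Gaussian norm (Zhang et al., 2014; Chen & Banerjee, 2015).

For the main theorem we assume, as in the original, that $\lambda\triangleq\mathbf E[\theta(g)g]>0$ for $g\sim\mathcal N(0,1)$. A maximum over the empty set is taken to be zero.

**Theorem 3** *Let $\mathbf u$ be standard Gaussian, and let $\hat{\mathbf x}$ be given by (1) for any $k$. Define*

$$k_1=|\operatorname{supp}(\hat{\mathbf x})\cap\operatorname{supp}(\mathbf x^*)|,\qquad \xi=\max\{|x_i^*| : \hat x_i=0\}.$$

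*Then for $t>0$, with probability at least $1-2e^{-t}$,*

$$\|\hat{\mathbf x}-\mathbf x^*\|_2\le\frac4\lambda\sqrt{\frac{k(t+\log p)}{n}}+\xi^2(k_0-k_1)+\xi\sqrt{k_0-k_1}. \tag{4}$$

*Proof:* Let $g=\langle\mathbf u,\mathbf x^*\rangle\sim\mathcal N(0,1)$. The orthogonal component $\mathbf u-g\mathbf x^*$ is centered and independent of $g$, so

$$\mathbf w=\mathbf E[\theta(g)\mathbf u]=\mathbf E[\theta(g)g]\,\mathbf x^*=\lambda\mathbf x^* .$$

Apply Lemma 1 with $\mathbf z=\hat{\mathbf z}/(\lambda n)$ and $\mathbf x=\mathbf x^*$. Since $|S|\le k$, on the event of Lemma 2 we have

$$\delta\le\sqrt k\,\|\mathbf z-\mathbf x^*\|_\infty\le\frac2\lambda\sqrt{\frac{k(t+\log p)}n}.$$

The vector $\mathbf x^*_{S^c}$ has $k_0-k_1$ nonzero entries, each of magnitude at most $\xi$. Hence $r\le\xi\sqrt{k_0-k_1}$, and (4) follows. ■

**Remark** The identity $\mathbf w=\lambda\mathbf x^*$ and its derivation are standard (Zhang et al., 2014; Plan et al., 2017, Proposition 1.1). The event of Lemma 2 controls all coordinates at once, so the dependence of $S$ on the data is harmless, and (4) holds for all $k$ simultaneously.

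**Remark** Theorem 3 of Chen & Banerjee (2015) is (4) with an unspecified constant $c_1$ in place of $4$, probability $1-\eta e^{1-t}$, and the two further nonnegative terms

$$\frac{c_2k(t+\log k)}{\lambda^2n}+\frac{c_3\tau k_1(t+\log k_1)}{\lambda\sqrt n},\qquad \tau=\max\{|x_i^*|:\hat x_i\ne0\}.$$

We have therefore proved it with $\eta=1$, $c_1=4$ and any $c_2,c_3\ge0$, including zero.

The printed definitions of $\tau$ and $\xi$ omit the absolute values. They are needed in the original proof, and the statement fails without them. For $\mathbf x^*=-(1,1,0)/\sqrt2$ and $k=1$, the signed $\xi$ is zero with probability tending to one. The bound would then vanish as $n\to\infty$, although every 1-sparse vector is at distance at least $1/\sqrt2$ from $\mathbf x^*$.

The same event gives support recovery, by the argument of Chen & Banerjee (2015, Corollary 4).

**Corollary 4** *In Theorem 3, let $\kappa_{\min}$ be the smallest nonzero entry of $|\mathbf x^*|$, and suppose that $n>16(t+\log p)/(\lambda\kappa_{\min})^2$. With probability at least $1-2e^{-t}$:*

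- *if $k\ge k_0$, then $\operatorname{supp}(\mathbf x^*)\subseteq\operatorname{supp}(\hat{\mathbf x})$, and (4) holds without its last two terms;*
- *if $k<k_0$, then $\operatorname{supp}(\hat{\mathbf x})\subseteq\operatorname{supp}(\mathbf x^*)$, and (4) holds with $k_1=k$.*

*Proof:* On the event above, $\|\mathbf z-\mathbf x^*\|_\infty<\kappa_{\min}/2$. Thus $|z_i|>\kappa_{\min}/2$ on the support of $\mathbf x^*$ and $|z_i|<\kappa_{\min}/2$ off it. The support is selected first, so $k_1=\min\{k,k_0\}$. ■

## 4 Recovery Analysis: Sub-Gaussian Measurements

Now let $\mathbf u$ have i.i.d. centered entries with

$$\|u_i\|_{\psi_2}\triangleq\sup_{q\ge1}q^{-1/2}(\mathbf E|u_i|^q)^{1/q}\le K,$$

following the definition in Vershynin (2012). The mean $\mathbf w$ need no longer be parallel to $\mathbf x^*$. As in the original, we assume $\mathbf w\neq\mathbf 0$, and we put $\bar{\mathbf w}=\mathbf w/\|\mathbf w\|_2$.

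**Theorem 5** *For these measurements, let $\hat{\mathbf x}$ be given by (1) for any $k$, and let $k_1$ be as before. Define*

$$\beta=\langle\bar{\mathbf w},\mathbf x^*\rangle,\qquad\xi=\max\{|\bar w_i|:\hat x_i=0\}.$$

*Then for $t>0$, with probability at least $1-2e^{-t}$,*

$$\|\hat{\mathbf x}-\mathbf x^*\|_2\le\frac{8K}{\|\mathbf w\|_2}\sqrt{\frac{k(t+\log p)}n}+\xi^2(k_0-k_1)+\xi\sqrt{k_0-k_1}+\sqrt{2(1-\beta)} .$$

*Proof:* Since $\mathbf Eu_i^{2m}\le(2mK^2)^m$ and $(2m)!\ge m^m\,m!$ for $m\ge1$,

$$\mathbf E\cosh(su_i)=\sum_{m\ge0}\frac{s^{2m}\,\mathbf Eu_i^{2m}}{(2m)!}\le\sum_{m\ge0}\frac{(2K^2s^2)^m}{m!}=e^{2K^2s^2}.$$

So Lemma 2 holds with $\sigma=2K$. Apply Lemma 1 with $\mathbf z=\hat{\mathbf z}/(n\|\mathbf w\|_2)$ and $\mathbf x=\bar{\mathbf w}$. On the event of Lemma 2,

$$\delta\le\frac{4K}{\|\mathbf w\|_2}\sqrt{\frac{k(t+\log p)}n}.$$

If $x_i^*=0$, then $u_i$ is centered and independent of $\langle\mathbf u,\mathbf x^*\rangle$, so $w_i=\mathbf E[\theta(\langle\mathbf u,\mathbf x^*\rangle)u_i]=0$. Hence $\bar{\mathbf w}_{S^c}$ has at most $k_0-k_1$ nonzero entries, and $r\le\xi\sqrt{k_0-k_1}$. This bounds $\|\hat{\mathbf x}-\bar{\mathbf w}\|_2$ by the first three terms. The fourth equals $\|\bar{\mathbf w}-\mathbf x^*\|_2$. ■

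**Remark** This is Theorem 5 of Chen & Banerjee (2015), again read with absolute values, with $\eta=1$, $c_1=8$ and $c_2=c_3=0$. Their separate estimates of $\beta$ do not involve the sample, and we do not revisit them.

## 5 Conclusions

The recovery theorems for the $k$-support norm estimator come down to the two displayed inequalities (2) and (3). The first shows that the scale error needs no probabilistic analysis, whatever the choice of $k$. The second reduces concentration of the labeled measurements to a moment generating function of the unlabeled ones. Together they give the Gaussian and sub-Gaussian guarantees in full, with explicit constants and two fewer error terms.

## References

Andreas Argyriou, Rina Foygel, and Nathan Srebro. Sparse prediction with the k-support norm. In *NIPS*, 2012.

Sohail Bahmani, Petros T. Boufounos, and Bhiksha Raj. Robust 1-bit compressive sensing via gradient support pursuit. arXiv:1304.6627, 2013.

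Petros T. Boufounos and Richard G. Baraniuk. 1-bit compressive sensing. In *CISS*, 2008.

Junren Chen and Arian Maleki. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120, 2026.

Sheng Chen and Arindam Banerjee. One-bit compressed sensing with the k-support norm. In *AISTATS*, pages 138–146, 2015.

Laurent Jacques, Kévin Degraux, and Christophe De Vleeschouwer. Quantized iterative hard thresholding: Bridging 1-bit and high-resolution quantized compressed sensing. arXiv:1305.1786, 2013.

Arya Mazumdar and Prateeti Mukherjee. On the role of normalization in binary iterative hard thresholding for 1-bit compressed sensing. arXiv:2607.15530, 2026.

Yaniv Plan, Roman Vershynin, and Elena Yudovina. High-dimensional estimation with geometric constraints. *Information and Inference*, 6(1):1–40, 2017. Numbering as in arXiv:1404.3749.

Jie Shen. One-bit compressed sensing via one-shot hard thresholding. In *UAI*, pages 510–519, 2020.

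Roman Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, chapter 5, pages 210–268. Cambridge University Press, 2012.

Lijun Zhang, Jinfeng Yi, and Rong Jin. Efficient algorithms for robust one-bit compressive sensing. In *ICML*, pages 820–828, 2014.
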